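# A Short Proof of the Sample Bound for Strongly Refutably PAC Learning

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Matsumoto and Shinohara that every concept class $\mathcal F$ is strongly refutably PAC learnable from $\lceil(2/\varepsilon^2+2/\varepsilon'^2)\log(2|\mathcal F_n|/\delta)\rceil$ examples. Here $\varepsilon$ is the accuracy, $\varepsilon'$ the refutation accuracy and $\delta$ the confidence parameter. The proof neither quotes nor reproves Hoeffding's inequality. With $\kappa=\min\{\varepsilon,\varepsilon'\}$, we score each concept by a product of factors $1\pm\kappa$, apply Markov's inequality to the score and to its reciprocal, and complete one square. The argument covers all parameter values at once, and it shows that $\lceil\kappa^{-2}\log(4|\mathcal F_n|/\delta^2)\rceil$ examples already suffice.

## 1 Introduction

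A learner in Valiant's PAC model [Val84] is promised that its hypothesis space contains the target. Matsumoto and Shinohara [MS94], following work of Mukouchi and Arikawa [MA93] on inductive inference, withdrew this promise and asked the learner to refute the space when none of its members is close to the target. Their main theorem bounds the sample complexity of this task for an arbitrary refutation threshold $\eta$.

Their proof is the standard one for finite classes; see also [Hau92]. It combines a union bound with Hoeffding's inequality [Hoe63], which they quote from [AL88], and most of the work lies in that inequality. Its usual proof applies Markov's inequality to an exponential, establishes

$$\log(1-p+pe^\lambda)\le p\lambda+\lambda^2/8$$

by bounding a second derivative, and optimizes over $\lambda$. Other proofs, surveyed in [Mul18], reach a relative entropy, which must then be estimated by Pinsker's inequality. The combinatorial proof of Kuszmaul [Kus25] avoids these estimates, but it loses a constant in the exponent and so does not give the stated sample size.

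In this paper we prove the theorem, with its constants, without any such estimate. The learner does not need each empirical error to be near its mean. It only needs some cutoff that separates error at most $\eta$ from error at least $\eta+\kappa$. We therefore take the cutoff that Markov's inequality supplies for the good concepts. The bad concepts are then handled by the identity

$$\frac1{1+\kappa s}=\frac{1-\kappa s}{1-\kappa^2}\qquad(s=\pm1).\tag{1}$$

Several ingredients are classical. Applying Markov's inequality to a product is the method of Bernstein and Chernoff [Che52]. Products of factors $1\pm\kappa$ describe a gambler's capital [Kel56], and Waudby-Smith and Ramdas [WR24] use such capital processes in place of Hoeffding's inequality to estimate means.

The closest earlier idea is to bound a statistic under one hypothesis and its reciprocal under the other, as in the tests of Le Cam and Birgé [LeC73, Bir84]; see also [GJN15]. In our setting those tests would use the square root of the likelihood ratio between the error rates $\eta$ and $\eta+\kappa$, followed by an estimate of the Hellinger affinity. The cases $\eta=0$ and $\eta+\kappa\ge1$, where that ratio degenerates, would need separate treatment. Our observation is that the same two factors $1\pm\kappa$ work for every $\eta$, so that the likelihood ratio, the affinity and the boundary cases are not needed.

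Section 2 recalls the model and, for completeness, the classical argument for $\eta=0$. Section 3 contains the new proof, which does not depend on that argument.

## 2 Refutably PAC Learnability

We use the model of [MS94]. Let $X=\Sigma^*$ for a finite alphabet $\Sigma$, and let $X_n$ consist of the strings of length at most $n$. Subsets of $X$ are *concepts*, and a nonempty family $\mathcal F$ of concepts is a *concept class*. Put $\mathcal F_n=\{g\cap X_n\mid g\in\mathcal F\}$. The class has *polynomial dimension* if $\log|\mathcal F_n|$ is bounded by a polynomial in $n$. Logarithms are natural; reading them in base 2 only weakens the sample bounds.

Fix a target $f\subseteq X$, which may lie outside $\mathcal F$, and a distribution $P$ on $X_n$. Each call of EXAMPLE independently draws $x$ from $P$ and returns it with a label telling whether $x\in f$. We write

$$\mathbf{er}(g)=P(f\triangle g),\qquad opt(P,\mathcal F)=\min_{g\in\mathcal F}\mathbf{er}(g).$$

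The error of $g$ and its behavior on the examples depend only on $g\cap X_n$. Our algorithms therefore search $\mathcal F_n$, and to output a member of $\mathcal F_n$ means to output any concept of $\mathcal F$ that restricts to it.

**Definition 1.** A *refutably PAC learning algorithm* for $\mathcal F$ receives $\varepsilon,\varepsilon',\delta\in(0,1)$ and $n\ge1$, has access to EXAMPLE, and behaves as follows for every $f$ and $P$.

- **(i)** When $opt(P,\mathcal F)\ge\varepsilon'$, it refutes $\mathcal F$ with probability at least $1-\delta$.
- **(ii)** When $opt(P,\mathcal F)=0$, it outputs some $h\in\mathcal F$ with $\mathbf{er}(h)<\varepsilon$ with probability at least $1-\delta$.

**Definition 2.** The *sample complexity* of an algorithm is its worst-case number of calls of EXAMPLE, as a function of $\varepsilon,\varepsilon',\delta$ and $n$. We speak of *polynomial-sample* learnability when it is bounded by a polynomial in $1/\varepsilon$, $1/\varepsilon'$, $1/\delta$ and $n$. As in [MS94], computation is not counted.

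**Theorem 1** [MS94]**.** Every concept class $\mathcal F$ has a refutably PAC learning algorithm with sample complexity at most

$$m=\left\lceil\left(\frac1\varepsilon+\frac1{\varepsilon'}\right)\log\frac{|\mathcal F_n|}{\delta}\right\rceil .$$

**Proof.** This is the Occam argument of [BEHW87]. Draw $m$ examples, output a consistent member of $\mathcal F_n$ if there is one, and refute otherwise. Let $\kappa=\min\{\varepsilon,\varepsilon'\}$. The probability that some member of error at least $\kappa$ is consistent is at most $|\mathcal F_n|(1-\kappa)^m\le|\mathcal F_n|e^{-\kappa m}\le\delta$. This gives (i). It also gives (ii), because a member of error $0$ is consistent with probability $1$. □

**Corollary 1.** Every class of polynomial dimension is polynomial-sample refutably learnable.

## 3 Strongly Refutably PAC Learnability

The strong model asks the learner to tolerate error up to a given *refutation threshold* $\eta$.

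**Definition 3.** A *strongly refutably PAC learning algorithm* for $\mathcal F$ receives $\varepsilon,\varepsilon',\delta\in(0,1)$, $\eta\in[0,1)$ and $n\ge1$, has access to EXAMPLE, and behaves as follows for every $f$ and $P$.

- **(i)** When $opt(P,\mathcal F)\ge\eta+\varepsilon'$, it refutes $\mathcal F$ with probability at least $1-\delta$.
- **(ii)** When $opt(P,\mathcal F)\le\eta$, it outputs some $h\in\mathcal F$ with $\mathbf{er}(h)<\eta+\varepsilon$ with probability at least $1-\delta$.

The worst case in Definition 2 is now also taken over $\eta$. The right-hand side in the next theorem is the bound of [MS94, Theorem 2].

**Theorem 2.** Every concept class $\mathcal F$ has a strongly refutably PAC learning algorithm with sample complexity

$$\left\lceil\frac1{\kappa^2}\log\frac{4|\mathcal F_n|}{\delta^2}\right\rceil\ \le\ \left\lceil\left(\frac2{\varepsilon^2}+\frac2{\varepsilon'^2}\right)\log\frac{2|\mathcal F_n|}{\delta}\right\rceil,\qquad\text{where }\kappa=\min\{\varepsilon,\varepsilon'\}.$$

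**Proof.** The displayed inequality follows from $4|\mathcal F_n|/\delta^2\le(2|\mathcal F_n|/\delta)^2$ and $\kappa^{-2}\le\varepsilon^{-2}+\varepsilon'^{-2}$. Consider the following algorithm.

> **Learning Algorithm** $\mathcal B$
> **input:** $\varepsilon,\varepsilon',\delta,\eta,n$;
> **begin**
> &emsp;let $m=\lceil\kappa^{-2}\log(4|\mathcal F_n|/\delta^2)\rceil$ and $u=1+\kappa(2\eta-1)$;
> &emsp;draw $m$ examples;
> &emsp;**for each** $g\in\mathcal F_n$ **do**
> &emsp;&emsp;let $W(g)=\prod_{i=1}^m(1+\kappa s_i)/u$, where $s_i=1$ if $g$ errs on example $i$, and $s_i=-1$ otherwise;
> &emsp;**if** some $h\in\mathcal F_n$ has $W(h)\le2/\delta$ **then** output such an $h$ **else** refute $\mathcal F$;
> **end**

Say that $g$ *passes* if $W(g)\le2/\delta$. For a fixed $g$, the signs $s_i$ are independent with mean $2\,\mathbf{er}(g)-1$. All factors of $W(g)$ are positive, since $u\ge1-\kappa>0$.

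Suppose that $\mathbf{er}(g)\le\eta$. Then each factor of $W(g)$ has mean at most $1$, so Markov's inequality gives

$$\Pr[g\text{ does not pass}]\le\frac\delta2\,\mathbf E[W(g)]\le\frac\delta2.\tag{2}$$

Suppose that $\mathbf{er}(g)\ge\eta+\kappa$, and put $\rho=1-\kappa^2$. Then $\mathbf E[1-\kappa s_i]\le1-\kappa(2\eta+2\kappa-1)=2\rho-u$. By (1), each factor of $1/W(g)$ has mean

$$\mathbf E\left[\frac u{1+\kappa s_i}\right]=\frac{u\,\mathbf E[1-\kappa s_i]}\rho\le\frac{u(2\rho-u)}\rho=\rho-\frac{(\rho-u)^2}\rho\le\rho .$$

Since $\rho\le e^{-\kappa^2}$, Markov's inequality gives

$$\Pr[g\text{ passes}]\le\frac2\delta\,\mathbf E\left[\frac1{W(g)}\right]\le\frac2\delta\,e^{-\kappa^2m}\le\frac\delta{2|\mathcal F_n|}.\tag{3}$$

Summing (3), we see that with probability at least $1-\delta/2$ no member of $\mathcal F_n$ with error at least $\eta+\kappa$ passes. In case (i) every member has such an error, so on this event $\mathcal B$ refutes $\mathcal F$. In case (ii), a fixed member of error at most $\eta$ passes with probability at least $1-\delta/2$, by (2). Hence, with probability at least $1-\delta$, $\mathcal B$ outputs a concept $h$ and $\mathbf{er}(h)<\eta+\kappa\le\eta+\varepsilon$. □

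**Corollary 2.** Every class of polynomial dimension is polynomial-sample strongly refutably learnable.

## 4 Conclusion

We have proved the sample bound for strongly refutably PAC learning using only Markov's inequality, the union bound, $1-x\le e^{-x}$ and the nonnegativity of a square.

The algorithm has not become more complicated in exchange. A concept with $k$ mistakes has score $(1+\kappa)^k(1-\kappa)^{m-k}/u^m$, which increases with $k$. Thus $\mathcal B$, like the algorithm of [MS94], compares the number of mistakes with a cutoff, and only the cutoff and the sample size differ. The smaller sample size is a by-product, which Hoeffding's inequality with an off-center cutoff would also give. The contribution of this paper is the proof.
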